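\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}

\title{\bf A short proof of identifiability for multivariate exponential
Hawkes processes with inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Hawkes process with inhibition, the intensity is truncated at zero, which
hides part of the effect of past events. Bonnet, Martinez Herrera and Sangnier
showed that, under two conditions on the event times, the parameters of the
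multivariate exponential model are nevertheless determined by the intensity
along one realisation. In this paper we give a short proof of their theorem.
It rests on one observation: if two intensities agree on an interval where they
are positive, then the analytic expressions defining them there agree
everywhere. This replaces the study of restart times, the separate
identification of the decay rates and the recursion on exponential sums in the
original proof. The same argument applies to pair-dependent decay rates and to
power-law kernels. We also state an unavoidable exception to the theorem,
namely the decay rate of a subprocess that receives no interaction, and we
justify the existence of an event time that the original proof takes for
granted.
\end{abstract}

\section{Introduction}

A multivariate Hawkes process \citep{Hawkes1971} describes events of several
types, each of which changes the rates at which later events occur. In its
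non-linear version \citep{Bremaud1996}, an event may lower these rates as well
as raise them. This is usually modelled by adding signed contributions and
taking the positive part of the total.

Before estimating such a model, one needs to know that its intensity determines
its parameters. Without inhibition, the strength of an interaction can be read
from a jump of the intensity. With inhibition, the positive part may shorten
this jump or erase it. For exponential kernels, this difficulty was overcome by
\citet[Theorem~3.1]{Bonnet2023}, whose proof recovers the baselines, then the
decay rates, and then the amplitudes, by a different computation each time.

In this paper we identify each kernel directly as a function, without
separating its amplitude from its decay rate. We freeze the history at a time
when the intensity is positive and continue the resulting expression
analytically. The theorem then follows by subtracting two such expressions and
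looking at the sign of the result at infinity. The hypotheses on the event
times are those of \citet{Bonnet2023}, and no stability condition is imposed.

Section~\ref{sec:model} defines the model and reviews earlier results.
Section~\ref{sec:ident} states the theorem and examines its conditions, and
Section~\ref{sec:discussion} compares the two proofs. All proofs are given in
the appendices, that of the theorem being Appendix~\ref{app:theorem}.

\section{The multivariate Hawkes process}\label{sec:model}

\subsection{Definition}

Let $N=(N^1,\dots,N^d)$ be a point process on $(0,\infty)$ without simultaneous
events. We write $T^i_1<T^i_2<\cdots$ for the event times of $N^i$,
$T_{(1)}<T_{(2)}<\cdots$ for those of the whole process, and $m_k$ for the
index of the subprocess to which $T_{(k)}$ belongs. The process $N$ is an
exponential Hawkes process with parameter
$\theta=(\theta_1,\dots,\theta_d)\in\Theta^d$, where
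\[
  \theta_i=(\mu_i,\alpha_{i1},\dots,\alpha_{id},\beta_i)\in
  \Theta=(0,\infty)\times\RR^d\times(0,\infty),
\]
if each $N^i$ has conditional intensity
\begin{equation}\label{eq:intensity}
  \lambda^i_{\theta_i}(t)
  =\Big(\mu_i+\sum_{T_{(k)}<t}h_{im_k}(t-T_{(k)})\Big)^+,
  \qquad h_{ij}(u)=\alpha_{ij}\e^{-\beta_i u}.
\end{equation}
The total intensity is bounded by an affine function of the number of past
events, and after a last event it would converge to $\sum_i\mu_i>0$. Hence,
almost surely, the sequence $(T_{(k)})_k$ is locally finite and infinite.

Given another parameter $\theta'$, with baselines $\mu_i'$ and kernels
$h'_{ij}$, we define $\lambda^i_{\theta'_i}$ by evaluating
Equation~\eqref{eq:intensity} on the same event times.

\begin{remark}
As in \citet{Bonnet2023}, there are no events before time $0$. We use the
left-continuous intensity, whereas they use the right-continuous one. The two
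differ only at event times, and our $\lambda^i_{\theta_i}(t)$ is their
$\lambda^i_{\theta_i}(t^-)$.
\end{remark}

\subsection{Related work}

For linear exponential Hawkes processes, identifiability is proved by matching
the jumps of the two intensities. This is done in \citet{Clinet2017} and, for
truncated kernels, in \citet[Proposition~S6.1]{Davis2026}. The argument
requires the jumps to be fully visible.

Other results recover the parameters from the law of the process.
\citet[Proposition~2.3]{Sulem2024} treat non-linear processes whose kernels
have bounded support. For the positive-part link, they require that no single
event can bring an intensity from its baseline down to zero.
\citet[Proposition~1]{Miscouridou2026} treat linear spatio-temporal processes
by looking at the intensity after the first event. Such arguments may use any
configuration of positive probability, which a given realisation need not
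contain. \citet[Proposition~4.12]{Cormier2027} do work along one realisation,
but for a neuronal model with resets, a known decay rate and intensities
bounded away from zero.

The closest work is that of \citet{Bonnet2023}. It is still quoted by
\citet{Bonnet2024} as the available result for the non-linear exponential
model, and we know of no other proof of it. We keep from their proof the choice
of the times to examine: the two ends of a run of events of $N^j$ for the
kernel $h_{ij}$, and then $T^i_2$ for the kernel $h_{ii}$. Our contribution is
the use of analytic continuation at these times. The tool itself is the
classical identity theorem: a real-analytic function on an open interval whose
zeros accumulate inside that interval is identically zero.

\section{Identifiability}\label{sec:ident}

\subsection{Introductory example}

Take $d=1$, $\mu_1=1$ and $h_{11}(u)=-3\e^{-u}$. Between the first event time
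$T$ and the next one, the intensity is the positive part of
\[
  s\mapsto 1-3\e^{-(s-T)} .
\]
Its jump at $T$ is $-1$, as it would be for any amplitude
$\alpha_{11}\le-1$. However, the intensity must become positive again before
the next event can occur. An arc of the curve above is then visible, and this
arc, however short, determines the whole curve.

In higher dimension, a visible arc determines in the same way the combined
effect of all earlier events. It remains to separate the effects of the
different subprocesses.

\subsection{Identifiability from one realisation}

The separation is made possible by the hypothesis of
\citet[Theorem~3.1]{Bonnet2023}.

\begin{assumption}\label{assu}
Almost surely, for all $i\ne j$, one can find event times $\tau<\tau_+$, of
$N^j$ and $N^i$ respectively, such that:
\begin{enumerate}
  \item\label{c1} $\lambda^i_{\theta_i}(\tau)>0$;
  \item\label{c2} every event in $[\tau,\tau_+)$ belongs to $N^j$.
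\end{enumerate}
\end{assumption}

We first record two properties of the realisations, which involve only the true
parameter. The original proof uses both of them.

\begin{lemma}\label{lemma}
Almost surely, for every $i$:
\begin{enumerate}
  \item[(a)] $\lambda^i_{\theta_i}$ is positive at each event time of $N^i$;
  \item[(b)] if Assumption~\ref{assu} holds, $N^i$ has at least two events.
\end{enumerate}
\end{lemma}

\begin{theorem}[Identifiability]\label{theorem}
Let $N$ be an exponential Hawkes process with parameter $\theta\in\Theta^d$
satisfying Assumption~\ref{assu}. For almost every realisation, the following
holds for all $\theta'\in\Theta^d$ and all $i$:
\begin{equation}\label{eq:row}
  \lambda^i_{\theta_i}(t)=\lambda^i_{\theta'_i}(t)\ \text{for a.e.\ }t>0
  \quad\iff\quad
  \mu_i=\mu_i'\ \text{and}\ h_{ij}=h'_{ij}\ \text{for all }j.
\end{equation}
In particular, if no row of the matrix $(\alpha_{ij})_{ij}$ is zero, then
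\begin{equation}\label{eq:all}
  \forall i,\ \lambda^i_{\theta_i}(t)=\lambda^i_{\theta'_i}(t)\
  \text{for a.e.\ }t>0
  \quad\iff\quad \theta=\theta'.
\end{equation}
\end{theorem}

These results are proved in Appendices~\ref{app:lemma} and~\ref{app:theorem}.
The exceptional set of realisations does not depend on $\theta'$.

\subsection{On the conditions of the theorem}

\citet{Bonnet2023} state Equivalence~\eqref{eq:all} without excluding zero
rows. The next example shows that they have to be excluded.

\begin{example}\label{ex:poisson}
Let all the $\alpha_{ij}$ be zero, so that the $N^i$ are independent Poisson
processes. The intensities are positive and the marks $m_k$ are i.i.d., so an
event of $N^j$ is eventually followed directly by one of $N^i$. Thus
Assumption~\ref{assu} holds. Yet the intensities do not depend on
$\beta_1,\dots,\beta_d$.
\end{example}

More generally, if row $i$ is zero, then $\lambda^i_{\theta_i}\equiv\mu_i$
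whatever $\beta_i$ is, and \eqref{eq:all} is false. (The step of the original
proof that fails is the claim $|\lambda^i_{\theta_i}(t)-\mu_i|>0$.)
Theorem~\ref{theorem} therefore gives the original conclusion in every case in
which it is true. In the other cases, \eqref{eq:row} shows that the decay rates
of the zero rows are the only parameters left undetermined.

On the other hand, our proof makes little use of the form of the kernels, and
it yields the following deterministic statement.

\begin{corollary}\label{cor:kernels}
Fix a locally finite sequence of distinct marked event times and an index $i$.
Define $\lambda$ and $\lambda'$ as in Equation~\eqref{eq:intensity}, from
positive baselines $\mu_i,\mu_i'$ and from kernels $h_{ij},h'_{ij}$ that are
real-analytic on $(0,\infty)$. Suppose that each difference $h_{ij}-h'_{ij}$
is either identically zero or has a bounded set of zeros. Suppose also that
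$N^i$ has at least two events, that $\lambda$ is positive at all events of
$N^i$, and that times $\tau,\tau_+$ as in Assumption~\ref{assu} exist for
$\lambda$ and each $j\ne i$. If $\lambda=\lambda'$ a.e., then $\mu_i=\mu_i'$
and $h_{ij}=h'_{ij}$ for all $j$.

The hypothesis on the kernels holds for exponential kernels
$\alpha_{ij}\e^{-\beta_{ij}u}$ and for power-law kernels
$\alpha_{ij}\beta_{ij}(1+\beta_{ij}u)^{-1-\gamma_{ij}}$, with arbitrary
$\alpha_{ij}\in\RR$ and $\beta_{ij},\gamma_{ij}>0$.
\end{corollary}

The proof is given in Appendix~\ref{app:corollary}.

\section{Discussion}\label{sec:discussion}

The proof of \citet[Appendix~C]{Bonnet2023} relies on a preliminary description
of the times at which an intensity leaves zero (their Lemmas~3.1 and~A.1). It
matches these restart times for the two parameters, then differentiates the
intensities and integrates the resulting identity to obtain
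$\beta_i=\beta_i'$. This equality is needed to propagate the exponential sums
from $\tau$ to $\tau_+$ by a common factor, which finally gives the amplitudes.

None of these steps appears in Appendix~\ref{app:theorem}. The histories frozen
at $\tau$ and at $\tau_+$ are evaluated at the same time $s$, so their common
past cancels term by term, whatever the kernels are. This also explains why the
restriction $\beta_{ij}=\beta_i$, which \citet{Bonnet2023} introduce to compute
the likelihood, plays no part in the argument.

The only other argument of any length in this paper is the case $d=2$ of
Lemma~\ref{lemma}(b). It does not replace a step of the original proof, which
uses $T^i_2$ without showing that it exists. Some argument of this kind is
needed in any proof: if $\lambda^i_{\theta_i}$ stayed at zero after $T^i_1$,
decreasing $\alpha_{ii}$ would leave it unchanged.

\appendix

\section{Proof of Lemma~\ref{lemma}}\label{app:lemma}

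\begin{proof}
(a) Since $\lambda^i_{\theta_i}$ is the predictable intensity of $N^i$,
\[
  \EE\int_0^\infty\mathbf 1_{\{\lambda^i_{\theta_i}(t)=0\}}\dd N^i(t)
  =\EE\int_0^\infty\mathbf 1_{\{\lambda^i_{\theta_i}(t)=0\}}\,
  \lambda^i_{\theta_i}(t)\dd t=0 .
\]

(b) If $d=1$, the process has infinitely many events. If $d\ge3$, then for each
$j\ne i$ some event of $N^i$ directly follows an event of $N^j$, so $N^i$ has
at least $d-1\ge2$ events.

Let $d=2$ and, by symmetry, $i=1$. We use the standard thinning construction
\citep{Bremaud1996}: given independent unit-rate Poisson measures $\pi^1,\pi^2$
on $\RR\times(0,\infty)$, the events of $N^l$ are the times $t>0$ of the atoms
$(t,z)$ of $\pi^l$ with $z\le\lambda^l_{\theta_l}(t)$. Say that the process
starts from $(u,v)\in\RR^2$ if $u\e^{-\beta_1t}$ and $v\e^{-\beta_2t}$ are added
inside the positive parts defining the two intensities. By the strong Markov
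property of the Poisson measures, after a finite stopping time $S$ the process
$N$ starts afresh from
\[
  \Big(\sum_{T_{(k)}\le S}h_{lm_k}(S-T_{(k)})\Big)_{l=1,2}.
\]
Let $q(u,v)$ be the probability, starting from $(u,v)$, that $N^1$ has no
event. Assumption~\ref{assu} gives $q(0,0)=0$. Taking $S=T^1_1$, we see that it
is enough to prove $q\equiv0$.

Let $M_v$ be the process built from $\pi^2$ in the same way as $N^2$, but
ignoring the events of $N^1$, and let
$Y_v(t)=\sum_{s\in M_v,\,s<t}\e^{-\beta_1(t-s)}$. The processes $M_v$ and $N^2$
coincide until the first event of $N^1$, so conditioning on $\pi^2$ gives
\begin{equation}\label{eq:q}
  q(u,v)=\EE\exp\Big(-\int_0^\infty
  \big(\mu_1+u\e^{-\beta_1t}+\alpha_{12}Y_v(t)\big)^+\dd t\Big).
\end{equation}

\begin{itemize}
\item If $\alpha_{12}\ge0$, the integral is infinite and $q(u,v)=0$.

\item If $\alpha_{22}\le0$, then $M_v$ is contained in a Poisson process $\Pi$
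on $\RR$ of rate $\mu_2+v^+$. Hence $Y_v\le Y$, where
$Y(t)=\sum_{s\in\Pi,\,s<t}\e^{-\beta_1(t-s)}$ is finite, stationary and
ergodic. The event $\{|\alpha_{12}|Y(0)<\mu_1/2\}$ contains the intersection of
the independent events
\[
  \{\Pi\cap[-L,0)=\emptyset\}
  \quad\text{and}\quad
  \{|\alpha_{12}|\e^{-\beta_1L}Y(-L)<\mu_1/2\},
\]
both of which have positive probability for large $L$. By the ergodic theorem,
$\{t>0:|\alpha_{12}|Y(t)<\mu_1/2\}$ almost surely has infinite measure. The
integral is again infinite and $q(u,v)=0$.

\item If $\alpha_{12}<0<\alpha_{22}$, induction on the events shows that
$M_v\subset M_{v'}$ for $v\le v'$. By \eqref{eq:q}, $q(u',v')\ge q(u,v)$
whenever $u'\le u$ and $v'\ge v$. Choose $n$ such that
$n\alpha_{12}\e^{-\beta_1}\le u$ and $n\alpha_{22}\e^{-\beta_2}\ge v$. Starting
from $(0,0)$, there is a probability $p>0$ that $(0,1]$ contains exactly $n$
events, all of $N^2$, since along such paths both intensities are bounded and
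the second is at least $\mu_2$. The state $(u',v')$ at time $1$ then satisfies
$u'\le u$ and $v'\ge v$. Hence $0=q(0,0)\ge p\,q(u,v)$. \qedhere
\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{theorem}}\label{app:theorem}

\begin{proof}
Fix a realisation with the properties in Assumption~\ref{assu} and
Lemma~\ref{lemma}, and suppose that
$\lambda^i_{\theta_i}=\lambda^i_{\theta'_i}$ a.e. Let $g_j=h_{ij}-h'_{ij}$ and,
for each $t>0$, consider the analytic function
\[
  F_t(s)=\mu_i-\mu_i'+\sum_{T_{(k)}<t}g_{m_k}(s-T_{(k)}),\qquad s\in\RR .
\]

\emph{If $\lambda^i_{\theta_i}(t)>0$, then $F_t\equiv0$.} Indeed, for small
$\varepsilon>0$, the interval $(t-\varepsilon,t)$ contains no event and
$\lambda^i_{\theta_i}$ is positive on it. For a.e.\ $s$ in this interval the
two intensities are equal and positive, so
$F_t(s)=\lambda^i_{\theta_i}(s)-\lambda^i_{\theta'_i}(s)=0$, and the identity
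theorem applies.

Thus $F_t\equiv0$ for $t=T_{(1)}$, where the intensity is $\mu_i$, for
$t=\tau$, by Condition~\ref{c1}, and for $t=\tau_+$ and $t=T^i_2$, which are
event times of $N^i$.
\begin{itemize}
\item Since $F_{T_{(1)}}=\mu_i-\mu_i'$, we have $\mu_i=\mu_i'$.

\item For $j\ne i$, Condition~\ref{c2} gives
\[
  0=F_{\tau_+}(s)-F_\tau(s)=\sum_{\tau\le T_{(k)}<\tau_+}g_j(s-T_{(k)}).
\]
If $g_j\not\equiv0$, then this difference of two exponentials has at most one
zero. For large $s$, the terms of the non-empty sum would then be all positive
or all negative. Hence $g_j\equiv0$.

\item Only one term now remains in $F_{T^i_2}$, so that
$0=F_{T^i_2}(s)=g_i(s-T^i_1)$ and $g_i\equiv0$.
\end{itemize}
This proves \eqref{eq:row}, the converse being immediate. Finally,
$h_{ij}=h'_{ij}$ implies $\alpha_{ij}=\alpha'_{ij}$, and also
$\beta_i=\beta_i'$ if $\alpha_{ij}\ne0$, which gives \eqref{eq:all}.
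\end{proof}

\section{Proof of Corollary~\ref{cor:kernels}}\label{app:corollary}

\begin{proof}
Define $F_t$ as in Appendix~\ref{app:theorem}, but on $(t_0,\infty)$, where
$t_0$ is the last event time before $t$, or $0$ if there is none. It is
analytic on this interval and $\lambda$ is left-continuous, so $\lambda(t)>0$
again implies $F_t\equiv0$. A difference $g_j$ that is not identically zero has
a constant strict sign near infinity, so the first two items are unchanged. The
third shows that $g_i$ vanishes near infinity, and hence everywhere.

A difference of two exponential kernels is identically zero or has at most one
zero. For two power-law kernels, the hypothesis is clear if one of them is
zero. Otherwise, their ratio does not vanish and has a rational logarithmic
derivative, so it is either constant or strictly monotone near infinity. It
therefore equals $1$ either everywhere or only on a bounded set.
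\end{proof}

\end{document}
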